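# A Short Proof for Online View Maintenance Under a Response-Time Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updates to the base tables of a *materialized view* are cheaper to process in batches, but a *response-time constraint* requires that the cost of clearing the backlog never exceed a bound $H$. Munagala, Yang, and Yu proved that, for concave non-decreasing costs, an online algorithm can be constant-competitive if it may exceed $H$ by a constant factor. Their proof emulates a paging algorithm in recursively defined phases. We give a direct proof of a few lines. For any $\epsilon>0$, the algorithm that processes the entire backlog whenever its cost exceeds $(1+\epsilon)H$ is $(1+1/\epsilon)$-competitive against the best offline scheme with bound $H$. The proof needs only that the cost is non-decreasing, subadditive, and zero on the empty batch. With the same relaxation, no deterministic algorithm has a smaller ratio that is valid for all $H$.

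## 1 Introduction

A *materialized view* stores the answer to a query over one or more *base tables*. When the tables change, the system may postpone the corresponding work on the view, and gains by doing so because one large batch is cheaper than several small ones. However, a user may ask for the view at any moment, and all postponed work must then be finished within a promised time. The system must therefore decide, without knowing the future, which updates to process and when.

He, Xie, Yang, and Yu [2] introduced this optimization problem, and Munagala, Yang, and Yu [5] studied its competitive ratio. The main result of the latter paper [5, Theorem 3] is a deterministic constant-competitive algorithm for all concave costs, with the response-time constraint relaxed by a constant factor. This paper gives a much shorter proof of that result, with explicit constants.

**Problem statement.** There are $n$ base tables. Processing $x$ updates to table $i$ in one batch costs $f_i(x)$, where $f_i$ is concave and non-decreasing, and $f_i(0)=0$. For a vector $x$ of non-negative integers, write $F(x)=\sum_i f_i(x_i)$. Concavity gives $f_i(a+b)-f_i(a)\le f_i(b)-f_i(0)$. Hence, comparing vectors coordinatewise,

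$$F(0)=0,\qquad F(x)\le F(y)\ \text{ if } x\le y,\qquad F(x+y)\le F(x)+F(y). \tag{1}$$

Our upper bounds use nothing about $F$ beyond (1).

At each step $t=1,\dots,T$, a vector $x_t$ of new updates arrives and joins the backlog $Z_{t-1}$, where $Z_0=0$. A *scheme* now holds $X_t=Z_{t-1}+x_t$. It chooses an integer vector $Y_t$ with $0\le Y_t\le X_t$, pays $F(Y_t)$ to process it, and is left with $Z_t=X_t-Y_t$. The scheme has *pending bound* $H$ if $F(Z_t)\le H$ for all $t$. Given $H>0$, let $\mathrm{OPT}$ be the least total cost of a scheme with pending bound $H$.

An online algorithm chooses $Y_t$ knowing only $x_1,\dots,x_t$, and is allowed a pending bound $K\ge H$. It is *$\rho$-competitive* if its cost on every input is at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the update sequence. In our upper bounds this constant is zero.

**Our results.** In Section 2 we show that, for every $F$ satisfying (1) and every $\epsilon>0$, a deterministic algorithm with pending bound $(1+\epsilon)H$ is $(1+1/\epsilon)$-competitive. Taking $\epsilon=1$ gives the theorem of [5] with both constants equal to 2. The guarantee holds for each input separately, and so also against adaptive adversaries. It covers non-decreasing subadditive costs with no loss, and it improves the ratio $O(\frac1\epsilon\log H)$ stated in [5] for the bound $(1+\epsilon)H$. Section 3, which the main proof does not need, shows that the tradeoff is the best possible for deterministic algorithms as $H$ grows.

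The proof rests on the fact that the same function $F$ measures both the work done and the work postponed. If the updates arriving in some interval would cost $C$ as a single batch, then the offline scheme can postpone at most $H$ of that cost and must pay the rest within the interval. So it suffices to wait until $C$ exceeds $2H$ and then process everything.

**Related work.** The proof in [5] normalizes the offline scheme using a lemma from [2], approximates each $f_i$ by a piecewise linear function, and encodes the pieces as periodic page requests. It then runs a file caching algorithm (see Young [7]) and converts the evictions back into view maintenance by a recursive tagging scheme. We use none of these steps.

Our algorithm is not new. Processing the whole backlog when the constraint is violated is the traditional policy, which He et al. [2] set out to improve by treating tables asymmetrically. In paging it is known as *flush-when-full*; see Karlin, Manasse, Rudolph, and Sleator [3]. Comparing with a smaller offline cache phase by phase goes back to Sleator and Tarjan [6], whose ratio is $k/(k-h+1)$ for cache sizes $k\ge h$. Young [7] obtained that ratio for general file caching, with an algorithm that includes flush-when-full as a special case. For a different objective, which charges for delay, Lu, Ren, and Liu [4] also use subadditivity to compare a service of the whole queue with the offline services in an interval.

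Our contribution is the observation that the classical phase argument applies directly to view maintenance, with subadditivity taking the place of counting pages. To our knowledge, this has not been pointed out before.

## 2 A $(1+1/\epsilon)$-Competitive Algorithm

The algorithm $\mathrm{FLUSH}_K$ is the following rule.

> At step $t$, if $F(X_t)>K$, *flush*: process all of $X_t$. Otherwise, process nothing.

After each step, either $Z_t=0$, or $Z_t=X_t$ and $F(X_t)\le K$. Thus the algorithm has pending bound $K$. To analyze its cost, we bound from below what any scheme pays during an interval.

**Lemma 1.** *Suppose $F$ satisfies (1), and let $A=x_s+\dots+x_t$ be the updates arriving during steps $s,\dots,t$. Every scheme with pending bound $H$ pays at least $F(A)-H$ during these steps.*

*Proof.* Let $Y^*_u$ and $Z^*_u$ be the processed and pending vectors of the scheme. Each update that arrives in the interval is either processed in the interval or still pending at its end, so

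$$A\;\le\;Z^*_{s-1}+A\;=\;Z^*_t+\sum_{u=s}^{t}Y^*_u .$$

By monotonicity and subadditivity,

$$F(A)\;\le\;F(Z^*_t)+\sum_{u=s}^{t}F(Y^*_u)\;\le\;H+\sum_{u=s}^{t}F(Y^*_u).\qquad\square$$

**Theorem 1.** *Suppose $F$ satisfies (1) and $K>H$. On every input, $\mathrm{FLUSH}_K$ has pending bound $K$ and costs at most $\frac{K}{K-H}\cdot\mathrm{OPT}$. In particular, for every $\epsilon>0$, it is $(1+1/\epsilon)$-competitive with pending bound $K=(1+\epsilon)H$.*

*Proof.* Cut the time line into *phases*, ending a phase at each flush. The steps after the last flush cost the algorithm nothing. Consider one phase, and let $A$ be the updates arriving in it. The algorithm starts the phase with an empty backlog and processes nothing until the last step, so it pays exactly $C=F(A)$, and $C>K$. By Lemma 1, the optimal scheme pays at least

$$C-H\;\ge\;\Bigl(1-\frac HK\Bigr)\,C$$

during the same phase. The phases are disjoint, so summing over them proves the theorem. $\square$

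**Remark.** (1) The cost $F$ need not be a sum over tables. Theorem 1 therefore also applies when different tables share processing work, as long as (1) holds.

(2) Suppose every scheme must empty its backlog at certain steps, for instance when the view is read or the input ends. Let the algorithm flush at those steps as well. In a phase ending at such a step $t$ we have $Z^*_t=0$, so the proof of Lemma 1 shows that the optimal scheme pays at least $C$. The ratio is unchanged.

## 3 Tight Bounds for Deterministic Algorithms

For integer costs we can give the exact deterministic ratio, including the unrelaxed case $K=H$. The lower bound uses the standard paging adversary, which always requests a missing page [6]. Here it is applied to a setting in which a request may be served without being cached, known as *bypassing* (see [1]).

**Theorem 2.** *Let $1\le H\le K$ be integers, and let $\rho=\frac{K+1}{K+1-H}$. If $F$ is integer-valued and satisfies (1), then $\mathrm{FLUSH}_K$ is $\rho$-competitive. No deterministic online algorithm with pending bound $K$ has a smaller ratio, even for $K+1$ tables with $f_i(x)=\min(x,1)$.*

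*Proof.* For the upper bound, repeat the proof of Theorem 1. Each flush now costs $C\ge K+1$, so $C-H\ge C/\rho$.

For the lower bound, fix an algorithm. After every step at most $K$ of the $K+1$ tables have pending updates, so the adversary can send the next update to a table that has none. Let it do so for $T$ steps, one update per step. No table ever holds two updates, so the algorithm pays 1 for each update it processes. At most $K$ updates remain at the end, so it pays at least $T-K$.

An offline scheme can select the $H$ tables that receive the most updates, leave those updates pending forever, and process all others on arrival. It has pending bound $H$ and pays at most $T\cdot\frac{K+1-H}{K+1}=T/\rho$. Letting $T\to\infty$ proves the claim. $\square$

**Remark.** Fix $\epsilon>0$. On the instances above, a pending bound of $(1+\epsilon)H$ is the same as a pending bound of $K=\lfloor(1+\epsilon)H\rfloor$, and $\rho\to1+1/\epsilon$ as $H\to\infty$. Hence no deterministic algorithm with this relaxation has a ratio below $1+1/\epsilon$ that is valid for all $H$.

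## 4 Conclusions

For non-decreasing subadditive costs, the constant-competitiveness theorem of Munagala, Yang, and Yu follows from one inequality applied between consecutive flushes. The same argument gives the best deterministic ratio that depends only on the relaxation factor. Their question about the unrelaxed constraint is answered here only for deterministic algorithms with integer costs and integer $H$, where the ratio is exactly $H+1$. We do not determine the unrelaxed ratio for real-valued costs, or the best ratio of randomized algorithms against an oblivious adversary.
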